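# One Action Model per Oblivious Adversary Suffices, if Time Runs Backwards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velázquez, Castañeda, and Rosenblueth introduced communication pattern models because the known action models for the full-information protocol change, and grow, from round to round. We show that this growth can be avoided without extending action models. In their setting, where the agents have independent inputs from a finite set with at least two values, every oblivious adversary has a single ordinary action model whose $r$-th iterate produces the epistemic model of $r$ rounds, up to isomorphism. Its preconditions have modal depth one, and it inserts each new round at the *beginning* of the execution. For iterated immediate snapshot with $n\geq3$ agents, this reversal is forced: every action model whose iterates produce these epistemic models prepends a round to all but an exponentially small fraction of the executions. Appending round $r+1$ instead takes $\Theta(F_{n-1}^{\,r})$ events for fixed agents and inputs, where $F_j$ is the $j$-th ordered Bell number. Finally, we give a five-agent adversary of period two that needs exponentially many events, however the executions are matched and even up to bisimilarity.

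## 1 Introduction

An oblivious adversary offers the same communication graphs in every round. One would therefore like to describe it in dynamic epistemic logic by one update, applied repeatedly. Velázquez, Castañeda, and Rosenblueth [18] achieved this by changing the update operator. We ask whether the change is needed. Their correctness criterion compares the $r$-th epistemic model with the configurations after $r$ rounds, through some bijection. It does not require the $r$-th update to describe the $r$-th round. What can ordinary action models do with this freedom?

**Context.** The epistemic study of distributed systems goes back to Halpern and Moses [10]. Goubault, Ledent, and Rajsbaum [8] used action models [1] to describe the iterated immediate snapshot model (IIS) [2]. Their action models grow exponentially with the number of rounds.

For two agents with binary inputs, [18] reduces the number of events to six, with preconditions that change in every round. It leaves open whether boundedly many events suffice for three agents or for larger input spaces, and introduces communication pattern models instead. Later, Castañeda, van Ditmarsch, Rosenblueth, and Velázquez [4] showed that repeating the natural one-round action model fails in the second round. They also showed that no action model is update equivalent to two-agent immediate snapshot on pointed models. These results suggest that no fixed action model generates IIS.

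**Contributions.** We show that one does, and determine how it must work. As in [18], the agents run the full-information protocol and all input vectors are initially possible. We assume a finite input space with at least two values.

1. Every oblivious adversary is generated, up to isomorphism, by a single action model of modal depth one (Theorem 1). We use no postconditions, additional propositions, or distributed knowledge. The same holds for the synchronous crash adversary, which is not oblivious in general.
2. Our action model turns a sequence of rounds $S$ into $G\cdot S$ rather than $S\cdot G$. For IIS with at least three agents, every generating action model does the same on almost all executions (Theorem 2).
3. If an action model for IIS must append round $r+1$, its least number of events is $\Theta(F_{n-1}^{\,r})$, for fixed agents and inputs (Theorem 3). This is constant for two agents, $\Theta(3^r)$ for three, and $\Theta(13^r)$ for four.
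4. Theorem 1 does not extend to periodic adversaries. A five-agent adversary described by two alternating pattern models needs exponentially large action models, even up to bisimilarity (Theorem 4).

The question left open in [18] thus has a positive answer under that paper's criterion. For three or more agents, it has a negative answer if the rounds must be applied in chronological order.

**Structure of this paper.** Section 2 explains the idea for two agents, and Section 3 gives the definitions. Section 4 constructs the action model. Section 5 proves the two results on IIS, and Section 6 treats the periodic adversary. Sections 7 and 8 discuss related work and conclude.

## 2 An Overview of the Construction

**The issue.** Consider IIS for two agents $a$ and $b$ with fixed inputs. After $r$ rounds, the worlds form a path with $3^r$ elements. The next round replaces each world by three. To connect these triples correctly, an action model must treat neighboring worlds differently. But deep inside the path, neighboring worlds satisfy the same formulas of small modal depth. The preconditions must therefore keep growing.

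**A glimpse of the solution.** A path with $3^{r+1}$ worlds also consists of three copies of a path with $3^r$ worlds, one for each choice of the *first* round. The copies meet only at their ends. These ends are easy to describe: in the shorter path, they are the worlds where one agent does not know the other's input. A fixed action model can hence make three copies of the whole path and join them.

In general, an agent's view of $G\cdot S$ consists of its view of $S$ and the first-round views of the agents it hears of during $S$. There are boundedly many first-round views. Moreover, the agents it hears of are exactly those whose inputs it knows, and a precondition can test this.

## 3 Executions, views, and action models

**Adversaries.** Fix a set $Ag$ of $n\geq2$ agents and a finite set $In$ of $m\geq2$ inputs. We identify a communication graph $G$ with the map that sends $a$ to the set $G(a)$ consisting of $a$ and its in-neighbors. For $C\subseteq Ag$, we put $G(C)=\bigcup_{a\in C}G(a)$, and write $G|_C$ for the restriction of the map to $C$.

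An *adversary* is a non-empty set of infinite sequences of graphs. It is *oblivious* if it consists of all sequences over some set $X$ of graphs. An *$r$-execution* is a pair $(I,S)$, where $I:Ag\to In$ and $S$ is a prefix of length $r$ of a sequence of the adversary.

**The models $M^r$.** The initial view of $a$ is $I(a)$. Its view in $(I,S\cdot G)$ is the map sending each $b\in G(a)$ to the view of $b$ in $(I,S)$. The worlds of the epistemic model $M^r$ are the $r$-executions. The relation $\sim_a$ is equality of $a$'s views, and $\sim_C$ is the intersection of the $\sim_a$ with $a\in C$. The propositions true at $(I,S)$ are the $in_{a,I(a)}$. We write $in_I$ for their conjunction.

The communication pattern model with graph set $X$ and trivial preconditions [18, 3] produces the worlds $(w,G)$ with $G\in X$. It relates $(w,G)$ and $(w',G')$ for $a$ when $G(a)=G'(a)$ and $w\sim_{G(a)}w'$. Thus it appends one round.

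**Action models.** An action model $A=(E,R,Pre)$ has a finite set $E$ of events, an equivalence relation $R_a$ on $E$ for each agent, and a precondition for each event. Preconditions are built from propositions, Boolean connectives, and the operators $K_a$. The *depth* of $A$ is the largest modal depth of a precondition.

The worlds of $M\otimes A$ are the pairs $(w,e)$ with $M,w\models Pre(e)$, labeled as $w$ is. We have $(w,e)\sim_a(w',e')$ if and only if $w\sim_aw'$ and $e\,R_a\,e'$.

Isomorphisms always preserve labels. Two models are *bisimilar* if each world of either one is bisimilar to a world of the other. Bisimilar worlds satisfy the same formulas, and updating by $A$ preserves bisimilarity [6].

**Definition 1 (Generation).** An action model $A$ *generates* an adversary if $M^r\otimes A\cong M^{r+1}$ for every $r\geq0$.

Equivalently, $r$ updates of $M^0$ by $A$ give a copy of $M^r$, for every $r$. In particular, $A$ then *reflects* the adversary in the sense of [18].

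**Causal pasts.** For $S=G_1\cdots G_r$, define
$$H_S(C)=G_1(G_2(\cdots G_r(C)\cdots)),$$
with $H_S(C)=C$ if $S$ is empty. Thus $H_S(a)$ is the set of agents that $a$ hears of, directly or indirectly. We regard $H_S$ as a communication graph. The following description of views is standard.

**Lemma 1.** *Let $S=G_1\cdots G_r$, $S'=G'_1\cdots G'_r$, and $B_t=H_{G_{t+1}\cdots G_r}(C)$ for $0\le t\le r$. Then $(I,S)\sim_C(I',S')$ if and only if $I|_{B_0}=I'|_{B_0}$ and $G_t|_{B_t}=G'_t|_{B_t}$ for $1\leq t\leq r$.*

*Proof.* For $r=0$ this is the definition. For $r\geq1$, the agents of $C$ have the same views in both executions if and only if $G_r|_C=G'_r|_C$ and the agents of $G_r(C)$ had the same views one round earlier. Apply induction. ∎

Write $S\approx_CS'$ when the conditions on the graphs in Lemma 1 hold. Both $\sim_{Ag}$ and $\approx_{Ag}$ are equality. For sequences of matching lengths, we obtain
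$$(I,S)\sim_C(I',S')\iff S\approx_CS'\ \text{ and }\ I|_{H_S(C)}=I'|_{H_S(C)},\tag{1}$$
$$S\approx_CS'\implies H_S(C)=H_{S'}(C),\tag{2}$$
$$S\cdot T\approx_CS'\cdot T'\iff T\approx_CT'\ \text{ and }\ S\approx_{H_T(C)}S'.\tag{3}$$

## 4 Action models for oblivious adversaries

### 4.1 Definition of the action model

Let $kn_{a,b}$ abbreviate $\bigvee_{v\in In}K_a\,in_{b,v}$, which says that $a$ knows the input of $b$.

**Definition 2 (Prepending model).** For a non-empty set $X$ of graphs, the action model $A_X$ is as follows.

- The events are the triples $(I,G,H)$, where $I$ is an input vector, $G\in X$, and $H$ is any communication graph.
- $(I,G,H)\,R_a\,(I',G',H')$ if and only if $H(a)=H'(a)$ and, for this set $B$, we have $G|_B=G'|_B$ and $I|_{G(B)}=I'|_{G(B)}$.
- The precondition of $(I,G,H)$ is
$$in_I\wedge\bigwedge_{a\in Ag}\Big(\bigwedge_{b\in H(a)}kn_{a,b}\wedge\bigwedge_{b\notin H(a)}\neg kn_{a,b}\Big).$$

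The relation $R_a$ is equality of the set $H(a)$ and of its members' views in $(I,G)$. Hence it is an equivalence relation.

### 4.2 The product with $A_X$ adds a first round

**Theorem 1 (Main result).** *The oblivious adversary with graph set $X$ is generated by $A_X$, which has depth one and $m^n|X|\,2^{n(n-1)}$ events. For every $r\geq0$, the map*
$$f\big((I,S),(I,G,H)\big)=(I,G\cdot S)$$
*is an isomorphism from $M^r\otimes A_X$ to $M^{r+1}$.*

We first determine where the preconditions hold, and then compare the relations.

**Lemma 2.** *For every adversary, $M^r,(I,S)\models kn_{a,b}$ if and only if $b\in H_S(a)$.*

*Proof.* If $b\in H_S(a)$, then by (1) the input of $b$ is constant on the $\sim_a$-class of $(I,S)$. Otherwise, change the input of $b$, which is possible since $m\geq2$. By (1), the resulting world lies in the same class. ∎

*Proof of Theorem 1.* By Lemma 2, the events executable at $(I,S)$ are exactly the $(I,G,H_S)$ with $G\in X$. Every sequence in $X^{r+1}$ is uniquely of the form $G\cdot S$. So $f$ is a bijection, and it preserves labels.

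Consider two worlds $((I,S),(I,G,H_S))$ and $((I',S'),(I',G',H_{S'}))$, and put $B=H_S(a)$. By (1) and Definition 2, they are related for $a$ if and only if

- $S\approx_aS'$ and $I|_B=I'|_B$, and
- $H_{S'}(a)=B$, $\;G|_B=G'|_B$, and $I|_{G(B)}=I'|_{G(B)}$.

The condition $H_{S'}(a)=B$ is redundant by (2). The condition $I|_B=I'|_B$ is redundant because $B\subseteq G(B)$. By (3), the conditions $S\approx_aS'$ and $G|_B=G'|_B$ together say that $G\cdot S\approx_aG'\cdot S'$. Finally, $G(B)=H_{G\cdot S}(a)$. By (1), the conditions are therefore equivalent to $(I,G\cdot S)\sim_a(I',G'\cdot S')$. ∎

Individual executions remain accessible in the logic. Let $[G]\varphi$ be the conjunction of the update formulas $[(A_X,e)]\varphi$ over the events $e$ with middle component $G$. Exactly one of these events is executable at each world of $M^r$. Iterating Theorem 1 gives the following.

**Corollary 1 (Reversed order).** *For $G_1,\dots,G_r\in X$ and every epistemic formula $\varphi$,*
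$$M^r,(I,G_1\cdots G_r)\models\varphi\iff M^0,I\models[G_r]\cdots[G_1]\varphi .$$

**The case of crash failures.** Say that an agent *fails* in a graph if one of its outgoing edges is missing. Under the *$t$-crash adversary*, at most $t$ agents ever fail, and an agent that fails in a round sends nothing in later rounds. Failed agents still receive messages and have views.

**Corollary 2.** *The $t$-crash adversary is generated by a single action model of depth one.*

*Proof.* A sequence $G\cdot S$ is a prefix of this adversary if and only if $S$ is a prefix, at most $t$ agents fail in $G$, and each of them sends nothing during $S$. Indeed, if $S$ is non-empty, these agents also fail in $S$, so $G$ adds no faulty agent.

An agent $b$ sends nothing during $S$ if and only if $b\notin H_S(a)$ for all $a\neq b$. Whether $G$ may be prepended to a prefix $S$ thus depends only on $(G,H_S)$. Let $X$ be the set of all graphs, and keep the events $(I,G,H)$ of $A_X$ whose pair $(G,H)$ is permitted. The proof of Theorem 1 applies to this action model. ∎

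## 5 The direction of time in the IIS model

We first collect some facts about IIS. We then show that prepending is forced, and finally compute the cost of appending.

### 5.1 The structure of IIS

The graphs of IIS are the ordered partitions $G=[C_1,\dots,C_k]$ of $Ag$, with $G(a)=C_1\cup\dots\cup C_i$ for $a\in C_i$. We write $U=[Ag]$ and $\bar b=Ag\setminus\{b\}$. Let $F_j$ be the number of ordered partitions of a $j$-element set, so that $F_1,F_2,F_3,F_4=1,3,13,75$.

Let $\Sigma^r$ be the set of sequences of $r$ such graphs. A sequence $S$ is *complete* if $H_S(a)=Ag$ for every $a$. Every sequence containing $U$ is complete, and so is every extension of a complete sequence.

The elements of $\Sigma^r$ are the facets of a subdivision of the $(n-1)$-simplex, and $S\approx_aS'$ means that the two facets share their vertex of color $a$ [12, 11]. In a subdivided simplex, each face of codimension one lies in at most two facets. Moreover, the facets containing a given face are connected through faces of codimension one that contain it. In our notation:

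**(P1)** For each $S$ and $b$, there is at most one $S'\neq S$ with $S'\approx_{\bar b}S$. If it exists, we call it the *flip* $s_bS$.

**(P2)** Every $\approx_C$-class is connected by the flips $s_b$ with $b\notin C$. In particular, taking $C=\emptyset$, the set $\Sigma^r$ is connected by flips.

We need one more property.

**(P3)** For $b\notin C$, the flip $s_b$ is defined on the whole $\approx_C$-class of $S$ if and only if $b\in H_S(C)$.

To prove it, first consider one graph $G$. If $b$ shares its class, $s_bG$ places $b$ alone just before that class. If $b$ is alone in a class other than the last, $s_bG$ merges $b$ into the next class. If $b$ is alone in the last class, then $G|_{\bar b}$ determines $G$, and there is no flip.

By (3), $s_bS$ is therefore undefined exactly when $b$ is alone in the last class in every round, that is, when $b\notin H_S(\bar b)$. Together with (2), this proves the "if" direction. If $b\notin H_S(C)$, move $b$ to a last class of its own in every round. By Lemma 1 we stay in the $\approx_C$-class of $S$, and $s_b$ is now undefined. This proves (P3).

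Let $\deg_C(S)$ be the size of the $\approx_C$-class of $S$. By (3),
$$\deg_C(S\cdot T)=\deg_{H_T(C)}(S)\,\deg_C(T).\tag{4}$$

**Lemma 3.** *In IIS, every set of worlds of $M^r$ is defined by an epistemic formula.*

*Proof.* It suffices to define single worlds. Fix $I$, and enumerate the agents as $a_1,\dots,a_n$. Exactly one $S\in\Sigma^r$ satisfies $H_S(a_i)\subseteq\{a_1,\dots,a_i\}$ for all $i$, namely the one that repeats $[\{a_1\},\dots,\{a_n\}]$. By Lemma 2, the corresponding world $(I,S)$ is definable.

If $\chi$ defines a world $(I,S)$ and $s_bS$ exists, then by (P1) the formula
$$in_I\wedge\neg\chi\wedge\bigwedge_{a\neq b}\neg K_a\neg\chi$$
defines $(I,s_bS)$. Now use (P2). ∎

### 5.2 A fixed action model must prepend

**Theorem 2 (Rigidity).** *Consider IIS with $n\geq3$, and let $1\leq k<r$. Let $A$ have depth less than $2^{r-k-1}$, and let $f:M^r\otimes A\to M^{r+1}$ be an isomorphism. Then, for each input vector $I$, there is an assignment $e\mapsto G_e$ of graphs to events such that*
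$$f((I,S),e)=(I,G_e\cdot S)$$
*whenever $e$ is executable at $(I,S)$ and the first $k$ rounds of $S$ form a complete sequence.*

For a fixed $A$, we may take $k=r-O(1)$. The sequences not covered have no $U$ among their first $k$ rounds, so their proportion is at most $(1-1/F_n)^k$.

The proof has two parts. First, we show that one iterated subdivision embeds in another only by prepending rounds. Second, we show that each event of a shallow action model induces an embedding of most of $\Sigma^r$.

An *embedding* of a set $D\subseteq\Sigma^r$ is an injective map $g:D\to\Sigma^{r'}$ such that $S\approx_aS'$ implies $g(S)\approx_ag(S')$, for all $a$. By (3), every map $T\mapsto P\cdot T$ is an embedding. By (P1), an embedding satisfies $g(s_bS)=s_bg(S)$ whenever $S,s_bS\in D$. Hence two embeddings that agree at $S$ agree at every sequence reachable from $S$ by flips within $D$.

**Lemma 4.** *Let $g$ be an embedding of $D$. Suppose that $H_S(C)=Ag$ and that $D$ contains the $\approx_C$-class of $S$. Then $H_{g(S)}(C)=Ag$ and $\deg_C(g(S))=\deg_C(S)$.*

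*Proof.* By (P3), the flips $s_b$ with $b\notin C$ are defined throughout the class of $S$, and they preserve it. They are therefore defined on its image and preserve that image. By (P2), the image is the whole class of $g(S)$. This gives the equality of degrees, and (P3) gives $H_{g(S)}(C)=Ag$. ∎

**Lemma 5.** *Let $n\geq3$. If $P$ is complete and $\deg_C(P)=\deg_C(U)$ for every non-empty $C$, then the last graph of $P$ is $U$.*

*Proof.* A complete sequence is non-empty, so write $P=P'\cdot G$. Note that $\deg_C(U)$ counts the ordered partitions whose last class contains $C$. It equals $6$ if $|C|=n-2$, and $2F_{n-1}$ if $|C|=1$.

Suppose there are distinct agents $a,b,c$ with $a\in G(c)$ and $b\notin G(c)$. Put $C=Ag\setminus\{a,b\}$. The restriction $G|_C$ determines the ordered partition induced on $C$, and the first of its classes whose members hear $a$. In a graph agreeing with $G$ on $C$, agent $a$ either joins that class or stands alone just before it, since $b$ comes after $c$. Likewise, $b$ has two possible positions if someone in $C$ hears it, and one otherwise.

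So either $G(C)=Ag$ and $\deg_C(G)\leq4$, or $G(C)=\bar b$ and $\deg_C(G)\leq2$. In both cases, (4) and (P1) give $\deg_C(P)\leq4$, a contradiction.

Thus each $G(c)$ is $\{c\}$ or $Ag$, which means that $G=U$ or $G=[\{a\},\bar a]$ for some $a$. In the second case, $H_{P'}(a)=H_P(a)=Ag$. By (P3), the $\approx_a$-class of $P'$ contains $P'$ and the $n-1$ flips $s_bP'$ with $b\ne a$. These are distinct, as $s_b$ changes only the view of $b$. Then (4) gives $\deg_a(P)\geq nF_{n-1}>2F_{n-1}$, again a contradiction. ∎

**Lemma 6.** *Let $n\geq3$. Every embedding $g$ of $\Sigma^j$ has the form $g(T)=P\cdot T$ for some sequence $P$.*

*Proof.* We use induction on $j$. The case $j=0$ is trivial.

Let $j\geq1$ and $T\in\Sigma^{j-1}$. The map $G\mapsto g(T\cdot G)$ is an embedding of $\Sigma^1$. By Lemmas 4 and 5, $g(T\cdot U)=g'(T)\cdot U$ for some sequence $g'(T)$. Since $\Sigma^1$ is connected by flips, $g(T\cdot G)=g'(T)\cdot G$ for all $G$.

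The map $g'$ is injective because $g$ is. Suppose that $T\approx_aT'$, and choose $G$ with $G(a)=\{a\}$. By (3), $T\cdot G\approx_aT'\cdot G$. Applying $g$ and using (3) again gives $g'(T)\approx_ag'(T')$. So $g'$ is an embedding, and the inductive hypothesis applies. ∎

**Lemma 7.** *Let $1\le \ell\leq r$. Let $D_0$ be the set of sequences in $\Sigma^r$ whose first $\ell$ rounds are complete. Let $D$ be the union of all $\approx_a$-classes, for all agents $a$, that meet $D_0$. For each $I$, the worlds $(I,S)$ with $S\in D$ satisfy the same formulas of depth less than $2^{r-\ell}$.*

*Proof.* We assign numbers to views, following the midpoint rule for approximate agreement [5]. A view after round $\ell$ gets $1$ if it contains the inputs of all agents and these form $I$. Otherwise it gets $0$. A later view gets the midpoint of the smallest and largest numbers of the views it consists of.

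In each round, every agent hears the first class. So the intervals whose midpoints are taken have a common point, and the spread of the agents' numbers is at least halved. In each world of $M^r$, the $n$ numbers thus differ by at most $\delta=2^{-(r-\ell)}$.

Worlds related by some $\sim_a$ share a view. Hence the largest number in a world drops by at most $\delta$ in one such step. This largest number is $1$ at $(I,S)$ for $S\in D$, and it is $0$ at every world whose input vector differs from $I$.

Consequently, for $S\in D$, all worlds fewer than $2^{r-\ell}$ steps away from $(I,S)$ have input vector $I$. A formula of depth less than $2^{r-\ell}$ therefore has the same value at $(I,S)$ as in the one-world model with that label. ∎

*Proof of Theorem 2.* Fix $I$, and take $D_0$ and $D$ from Lemma 7 with $\ell=k+1$. Let $e$ be executable at some $(I,S)$ with $S\in D$. For other events, $G_e$ is arbitrary. By Lemma 7, $e$ is executable at all these worlds. Since $f$ preserves labels and $R_a$ is reflexive, the equation $f((I,S),e)=(I,g(S))$ defines an embedding $g:D\to\Sigma^{r+1}$.

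**Finding $G_e$.** The map $T\mapsto g(U\cdot T)$ is an embedding of $\Sigma^{r-1}$. By Lemma 6, $g(U\cdot T)=P\cdot T$ for some $P\in\Sigma^2$.

Given a non-empty $C$, choose $T$ with first class $C$ in every round, so that $H_T(C)=C$. The $\approx_C$-class of $U\cdot T$ lies in $D$. Lemma 4 and (4) then give $H_P(C)=Ag$ and $\deg_C(P)=\deg_C(U)$. By Lemma 5, $P=G_e\cdot U$ for some graph $G_e$. In particular, $g$ agrees with the embedding $S\mapsto G_e\cdot S$ at $U^r$.

**Spreading the agreement.** If these two embeddings agree at $S\in D_0$, then they agree on each $\approx_a$-class of $S$, since this class lies in $D$ and is connected by flips. Call two elements of $D_0$ *linked* if a chain of steps $\approx_a$, for varying agents $a$, joins them within $D_0$. It suffices to link $U^r$ to every sequence whose first $k$ rounds are complete.

For a complete $V\in\Sigma^{k+1}$, call the set of its extensions in $\Sigma^r$ the *block* of $V$. By (P2), the elements of a block are linked. If $V\approx_aV'$ and both are complete, then their blocks are linked: extend both by the same rounds, in which $a$ hears nobody else.

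Now let $Q\in\Sigma^k$ be arbitrary, and suppose that $Q'=s_bQ$ exists. By (P3), $H_Q(\bar b)=H_{Q'}(\bar b)=Ag$. With $L=[\bar b,\{b\}]$ and any $a\neq b$, the four sequences in
$$Q\cdot U\ \approx_b\ Q\cdot L\ \approx_a\ Q'\cdot L\ \approx_b\ Q'\cdot U$$
are therefore complete. As $\Sigma^k$ is connected by flips, the block of every $Q\cdot U$ is linked to $U^r$. Finally, if $Q$ itself is complete, then all its extensions lie in $D_0$ and are linked to one another by (P2). ∎

**Corollary 3 (Depth one is optimal).** *In IIS with $n\geq3$ and $r\geq1$, no action model $A$ of depth zero satisfies $M^r\otimes A\cong M^{r+1}$.*

*Proof.* Suppose there is an isomorphism, and fix $I$. Each event executable at $I$ induces an embedding of all of $\Sigma^r$, which is $S\mapsto G_e\cdot S$ by Lemma 6. Let $a\neq b$. By surjectivity, there are such events with $G_e=U$ and $G_{e'}=[\{b\},\bar b]$.

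If $H_S(a)=\{a\}$, then $G_e\cdot S\approx_aG_{e'}\cdot S$, so $e\,R_a\,e'$. But then also $G_e\cdot U^r\approx_aG_{e'}\cdot U^r$, which contradicts (3). ∎

### 5.3 The cost of appending a round

Say that $A$ *appends a round* to $M^r$ if some isomorphism $M^r\otimes A\to M^{r+1}$ sends each $(w,e)$ to an extension $w\cdot G$ of $w$. The action model may now depend on $r$, and its preconditions are unrestricted.

**Theorem 3 (Chronological action models).** *In IIS, the least number of events of an action model that appends a round to $M^r$ lies between $m^{n-1}F_{n-1}^{\,r}$ and $c\,F_{n-1}^{\,r}$, where $c$ depends only on $n$ and $m$. The lower bound holds even if we only require that each $w\cdot G$ be bisimilar to some $(w,e)$.*

*Proof.* **Lower bound.** Let $Z$ be the set of worlds of $M^r$ in which $a$ has a given input and is alone in the first class in every round. This is a $\sim_a$-class with $m^{n-1}F_{n-1}^{\,r}$ elements. For $w\in Z$, choose $e_w$ such that $(w,e_w)$ is bisimilar to $w\cdot U$.

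Suppose that $e_w=e_{w'}$, so that $(w,e_w)\sim_a(w',e_{w'})$. By Lemma 3, some formula $\chi$ defines $w'\cdot U$ in $M^{r+1}$. Then $\neg K_a\neg\chi$ holds at $(w,e_w)$, and hence at $w\cdot U$. Thus $w\cdot U\sim_aw'\cdot U$, which forces $w=w'$. The events $e_w$ are therefore distinct.

**Construction.** Write a world of $M^{r+1}$ as $u=(G_0,G_1,\dots,G_{r+1})$, where $G_0$ is the input vector. Let $u^-$ be $u$ without its last round. Put
$$B_t^a=H_{G_{t+1}\cdots G_r}(a)\quad(0\le t\leq r),\qquad \hat B^a_t=H_{G_{t+1}\cdots G_{r+1}}(a)\quad(0\le t\leq r+1).$$
Call a position $t\leq r$ *settled* for $a$ if $B^a_t=Ag$, or if $t\geq1$ and $B^a_{t-1}=B^a_t$ has $n-1$ elements. In the second case, the missing agent is alone in the last class of $G_t$. So in both cases $G_t|_{B^a_t}$ determines $G_t$. All other positions, including $r+1$, are *open*.

Let $\kappa_a(u)$ be the list of the restrictions $G_t|_{\hat B^a_t}$ at the open positions, in order, *without* recording the positions themselves. If $u^-\sim_au'^-$, then $u$ and $u'$ have the same open positions for $a$, and they coincide at the settled ones. Lemma 1 and (2) therefore give
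$$u\sim_au'\iff u^-\sim_au'^-\ \text{ and }\ \kappa_a(u)=\kappa_a(u').\tag{5}$$

Take as events the tuples $\kappa(u)=(\kappa_a(u))_{a\in Ag}$, and let $R_a$ be equality of the $a$-component. Using Lemma 3, let $Pre(e)$ define the set $\{u^-:\kappa(u)=e\}$. The map $u\mapsto(u^-,\kappa(u))$ is onto $M^r\otimes A$ and preserves labels. By (5), it preserves and reflects each $\sim_a$. It is injective because $\sim_{Ag}$ is equality. So $A$ appends a round.

**Counting the events.** The sets $B_t^a$ shrink as $t$ increases. Let $\tau$ be the least $t\leq r$ with $|B^a_t|\leq n-2$ for some $a$, or let $\tau=r+1$ if there is none.

Below $\tau$, each agent $a$ has at most one open position, namely the least $t$ with $B^a_t\neq Ag$. Thus $\kappa(u)$ is determined by $G_\tau,\dots,G_{r+1}$ and at most $n$ further list entries. The number of choices for these entries, for $G_\tau$, and for $G_{r+1}$ is bounded in terms of $n$ and $m$.

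If $n=2$, then always $\tau=r+1$, and we are done. Let $n\geq3$ and $F=F_{n-1}\geq3$. When $\tau\le r$, the remaining sequence $T=G_{\tau+1}\cdots G_r$ satisfies $|H_T(a)|\leq n-2$ for some $a$. It suffices to show that, for each $a$, there are $O(F^\ell)$ such sequences of length $\ell$, and then to sum over $\ell\leq r$.

We use the inequality $F_pF_q<F_{p+q-1}$ for $p,q\geq2$. To prove it, take sets of sizes $p$ and $q$ with exactly one common element $z$. Any ordered partitions of the two sets are induced by an ordered partition of their union: merge the two classes containing $z$, and interleave the classes on each side. If $z$ is alone in both first classes, there is more than one way to do so.

Now read $T$ backwards. Suppose that the past of $a$ remains $\{a\}$ for exactly $\ell-j$ rounds. There are $F^{\ell-j}$ choices for these rounds. The past grows in at most $n$ of the other $j$ rounds. In each remaining round it stays equal to a set $B$ with $2\leq|B|\leq n-2$. Such a round is an ordered partition of $B$ followed by one of its complement, which leaves $F_{|B|}F_{n-|B|}\leq F-1$ choices. The number of sequences is therefore at most
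$$\sum_{j=0}^{\ell}F^{\ell-j}\,(j+1)^n\,F_n^{\,n}\,(F-1)^j=O(F^\ell).\qquad∎$$

## 6 An adversary of period two

By Theorem 1, an oblivious adversary never forces action models to grow with the round number. We now show that alternating between two sets of graphs can force this.

The adversary $Alt$ has five agents $a,b,c,x,y$.

- In an odd round, $b$ and $c$ communicate according to one of the three graphs of two-agent IIS. In addition, the round is either *quiet*, with no other edges, or *loud*, with exactly the two further edges $b\to a$ and $x\to y$.
- In an even round, the only edge is $y\to a$.

Its models $M^r$ are produced by two alternating pattern models with trivial preconditions. One has six patterns and the other has one.

**Theorem 4 (Period two).** *For the adversary $Alt$ and $k\geq1$, if $M^{2k}\otimes A$ is bisimilar to $M^{2k+1}$, then $A$ has at least $(3^k-1)/2$ events.*

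*Proof.* Call a $\sim_a$-class *ignorant* if it satisfies $\neg kn_{a,x}$. We count the ignorant classes of $M^{2k}\otimes A$ in two ways.

In an ignorant class of $M^{2k}$, all odd rounds are quiet, since $y$ would otherwise have forwarded the input of $x$. The view of $a$ is then determined by the inputs of $a$ and $y$. So $M^{2k}$ has at most $m^2$ ignorant classes. A $\sim_a$-class of $M^{2k}\otimes A$ is determined by a $\sim_a$-class of $M^{2k}$ and an $R_a$-class. Also, if $kn_{a,x}$ holds at $w$, then it holds at $(w,e)$. Hence $M^{2k}\otimes A$ has at most $m^2|E|$ ignorant classes.

Let $N^j$ be the model of $j$ rounds of IIS for $b$ and $c$ alone. In $m^2(3^k-1)$ worlds of $N^k$, agent $b$ hears of $c$. By (1) and (P1), at most two of these worlds give $b$ the same view. So $b$ has at least $m^2(3^k-1)/2$ views in $N^k$.

Restricting an execution to $b$, $c$, and the odd rounds maps $M^{2k+1}$ onto $N^{k+1}$. This map preserves and reflects $\sim_b$ and $\sim_c$, so it preserves the truth of formulas that mention only these two agents. By Lemma 3, for each view $v$ of $b$ in $N^k$, there is thus a formula $\theta_v$ that holds in $M^{2k+1}$ exactly when the first $k$ odd rounds give $b$ the view $v$.

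Take a world satisfying $\theta_v$ in which only the last odd round is loud. There $a$ receives the view that $b$ had after round $2k$, and $a$ does not hear of $x$. So the formulas
$$K_a\theta_v\wedge\neg kn_{a,x}$$
are all satisfiable in $M^{2k+1}$, and no two of them hold at the same world. By bisimilarity, the same is true in $M^{2k}\otimes A$. Since their truth values are constant on $\sim_a$-classes, that model has at least $m^2(3^k-1)/2$ ignorant classes. Comparing the two counts proves the theorem. ∎

Since updates preserve bisimilarity, the bound also applies to the $(2k+1)$-st member of any sequence of action models that successively produces the models $M^r$ up to bisimilarity.

## 7 Related work

Apart from [18], the closest work is [4]. The events of $A_X$ in which $H$ is the edgeless graph form, in essence, the one-round action model of [4, Definition 8], which for IIS goes back to [8]. Example 11 of [4] shows that this model cannot simply be repeated. The third component of our events makes repetition possible.

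Proposition 14 of [4] separates immediate snapshot from all action models in update expressivity. That notion concerns pointed models, so the updates of a world must match the extensions of that same world. Theorem 1 shows that this requirement is essential on the models $M^r$ used in the proof, since without it the updated models can be isomorphic. The same paper obtains action models for iterated patterns by passing to a history-based semantics. We keep the standard semantics and use one action model.

Goubault and Rajsbaum [9] describe $N$ rounds of IIS by composing one-round action models, in a setting without inputs whose initial model already has a world for each $N$-round schedule. Sink [15] represents particular protocols by simplicial actions with postconditions. Goubault, Hummes Flores, Kniazev, Ledent, and Rajsbaum [7] treat a round of communication as a functor. In those terms, our projection $M^{r+1}\to M^r$ results from applying $r$ rounds to the projection $M^1\to M^0$. Decomposing an iterated complex by its first round is a familiar idea [11], as are causal pasts [13]. Our contribution is that this decomposition is a product update with fixed preconditions, and that for IIS with at least three agents it is essentially the only one. Lemmas 5 and 6 are in the spirit of recognizability for substitutions [14].

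Toyos-Marfurt and Kuznetsov [16, 17] study the message size needed to reproduce the full-information complex. Using colorings and the growth of vertex degrees, they find a constant for two agents and unbounded growth for three or more. The lower bound in Theorem 3 has the same source, namely views with very large classes. The upper bound needs a different argument, because an event specifies the observations of all agents together, and it is these tuples that must be counted.

## 8 Concluding Remarks

For oblivious adversaries with independent, non-trivial inputs, ordinary action models give a description of the full-information protocol whose size does not depend on the round. This description serves for any question that depends only on the labeled model after $r$ rounds, such as task solvability in the framework of [8]. By Corollary 1, it also serves for evaluating an epistemic formula at a given execution.

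Our lower bounds identify what pattern models add. They keep the rounds in order, which for IIS with at least three agents costs action models exponentially many events. They describe the periodic adversary $Alt$ in constant space. Their size is also independent of the input space, whereas Theorem 3 with $r=0$ shows that an action model for IIS needs at least $m^{n-1}$ events.

Two questions remain open. Corollary 2 and Theorem 4 place finite-state adversaries on both sides of the boundary, and we have no characterization of those generated by one action model. We also do not know whether Theorem 2 remains true when isomorphism is weakened to bisimilarity.
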